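# Beyond Quadratic Costs in High Dimensions: Asymptotically Optimal Control of Gaussian Plants with Separable Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large Gaussian matrices, estimation with non-quadratic convex penalties has an exact theory. In stochastic control, the Bregman divergence approach gives explicit controllers for such penalties, but the state cost and the input cost must be matched to each other. We solve the infinite-horizon problem with independently chosen costs in the limit of large dimension. The system matrices have i.i.d. Gaussian entries, the noise has i.i.d. centered entries of finite variance, and the costs are separable, even, convex and of quadratic growth. The plant may be unstable, and the number of inputs may be any fixed positive fraction of the number of states. We prove that the optimal cost per state, over all causal controllers, converges to the value of a convex program in two scalar random variables. A one-dimensional Riccati-like recursion yields a stabilizing nonlinear controller that comes within any fixed tolerance of this value, using a dimension-independent number of matrix–vector products per step. For strongly convex costs we identify the distribution of the coordinates under every asymptotically optimal controller. We also treat hard input constraints for stable plants, and output feedback with Gaussian sensors and noise.

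## I. Introduction

Much of what is known about convex penalties in statistics comes from the model of a large Gaussian matrix. There, approximate message passing (AMP) [3], [4] and the convex Gaussian min-max theorem (CGMT) [5], [6] reduce a high-dimensional convex program to a low-dimensional one. These results concern static problems. A controller must act before it sees the next disturbance, and it faces the same matrices at infinitely many times.

Hassibi, Hajar and Ghane [1] obtained explicit infinite-horizon controllers for non-quadratic costs by writing the state cost as a Bregman divergence and requiring a quadratic cost-to-go. Under this requirement the designer picks one of the two costs, and a Riccati-like equation dictates the other. The coupling remains in the recent extension to tracking [2], which also leaves a fuller treatment of underactuated plants for future work.

We remove both restrictions for large Gaussian plants with separable costs. Under Assumptions 1–3 below, the contributions are as follows.

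**Exact Optimal Cost:** The optimal average cost converges to the value of a scalar convex program whose constraints do not depend on the costs (Theorem 1).

**Riccati-Like Recursion and Controller:** Truncations of this program, with smoothed costs, are solved by alternating Fenchel conjugation and Gaussian averaging in one dimension. They give stabilizing controllers that approach the optimal cost (Lemma 2 and Theorem 1).

**Behavior of Optimal Controllers:** For strongly convex costs, all asymptotically optimal controllers produce the same distribution of coordinates (Theorem 2). An elastic-net penalty gives this distribution an atom at zero (Corollary 2).

**Estimated State Feedback:** With Gaussian sensors and noise, the same program gives the limiting optimal output-feedback cost (Theorem 3).

The closest work we know in this regime is that of Urbani [7], who uses non-rigorous methods of statistical physics to reduce a control problem with random interaction costs to one-dimensional equations. Our proof borrows three ideas. Certifying a convex optimum by AMP comes from [4], [8]. Starting AMP at its stationary variances appears in [8], [9]. Organizing AMP by martingale increments comes from spin-glass optimization [10]. The new elements are the scalar program, a causal iteration that realizes it, and a certificate valid against every causal controller.

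## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a scalar random variable. Scalar functions act entrywise on vectors. We write $p^*$ for the Fenchel dual of $p$. The Moreau envelope is $p^\epsilon(s)=\min_y\{p(y)+(s-y)^2/2\epsilon\}$, with minimizer $\mathrm{prox}_{\epsilon p}(s)$. The empirical law of the entries of $v$ is $\mathrm{emp}(v)$, and $W_2$ is the Wasserstein distance.

Expectation with the system matrices held fixed is $\mathbb E_w$. "W.h.p." means with probability tending to one over these matrices. Constants $c,C>0$ do not depend on the dimension.

### B. Bregman Divergence Control

Consider

$$x_{t+1}=z_t+w_t,\qquad z_t=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{1}$$

The state cost in [1] is the Bregman divergence $D_q(z_t,-w_t)$. For even differentiable $q$ and symmetric noise, its expectation is that of $q(z_t)$ plus a constant. The controller of [1] requires a matrix $M\succ0$ with

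$$p^*(\xi)+r^*(B^\top\xi)=\tfrac14\xi^\top AM^{-1}A^\top\xi,\qquad p(x)=q(x)+x^\top Mx. \tag{2}$$

This ties the input cost $r$ to $q$. It also forces $p^*$ to be quadratic on $\ker B^\top$.

### C. State Evolution

We use the following form of the state evolution theorem of [9], [11].

**Lemma 1** ([12, Theorem 2.10 and Appendix F]). *Take independent matrices with i.i.d. centered Gaussian entries of variance proportional to $1/n$ and dimensions asymptotically proportional to $n$. For each such matrix or transpose $M$, let $\kappa_M$ be the limit of the entry variance times the number of columns.*

*Fix a finite computation that starts from independent vectors with i.i.d. Gaussian entries. Each step applies a polynomially bounded function entrywise, or multiplies by some $M$. Attach a scalar random variable $[v]$ to each vector $v$. An initial vector receives its entry law, entrywise functions act on the attached variables, and*

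$$[Mv]=\widehat{Mv}+\kappa_M\sum_y [y]\;\mathbb E\frac{\partial [v]}{\partial \widehat{M^\top y}}. \tag{3}$$

*The sum runs over earlier products $M^\top y$, and expected derivatives are understood through Stein's identity. The hatted variables are centered and jointly Gaussian, with $\mathbb E[\widehat{Mv}\,\widehat{Mv'}]=\kappa_M\mathbb E([v][v'])$. Families belonging to different $M$, including a matrix and its transpose, are independent of each other and of the initial variables.*

*Then, almost surely, the coordinate average of any polynomially bounded function of vectors of the same dimension converges to its expectation under the attached variables.*

## III. The Scalar Program and the Message-Passing Controller

### A. Problem Statement

**Problem 1.** Let $x_0=0$. A controller $\pi$ knows $(A,B)$ and chooses $u_t$ as any measurable function of $x_0,\dots,x_t$ and independent private randomness. Its cost is

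$$\mathcal J_n(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_w\,\ell(z_t,u_t),\qquad \ell(z,u)=\frac1n\Big[\sum_{i=1}^nq(z_i)+\sum_{i=1}^mr(u_i)\Big]. \tag{4}$$

Find $\mathcal J_n^\star=\inf_\pi\mathcal J_n(\pi)$ and a controller that approaches it.

For symmetric noise, (4) is the Bregman cost up to a constant. It also covers the usual penalty on $x_{t+1}$, on replacing $q$ by $\mathbb E\,q(\cdot+w)$.

### B. Assumptions

**Assumption 1.** The matrices $A$ and $B$ are independent, with i.i.d. $N(0,a^2/n)$ and $N(0,b^2/n)$ entries, and $m/n\to\alpha$. The numbers $a,b,\alpha>0$ are arbitrary.

**Assumption 2.** The entries $w_{t,i}$ are i.i.d. and independent of $(A,B)$. Their law is fixed, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3.** The functions $q,r:\mathbb R\to[0,\infty)$ are even and convex, and both lie between $cs^2-C$ and $C(1+s^2)$.

A cost is *regular* if it is also $\gamma$-strongly convex for some $\gamma>0$ and has a Lipschitz derivative. The *smoothed costs* $q^\epsilon+\epsilon s^2$ and $r^\epsilon+\epsilon s^2$ are regular.

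### C. The Scalar Program

Let $g_k,h_k,f_k$, $k\ge0$, be independent standard Gaussians, and let $\mathcal G_k$ be generated by those of index at least $k$. Every centered $X\in L^2(\mathcal G_0)$ is the sum of its orthogonal increments

$$X_k=\mathbb E[X\mid\mathcal G_k]-\mathbb E[X\mid\mathcal G_{k+1}].$$

The unknowns are centered variables $Z,U\in L^2(\mathcal G_0)$, which stand for one coordinate of $z_t$ and one of $u_t$. The increment $Z_k$ stands for the revision, made at time $t-k$, of the forecast of that coordinate. Define

$$\rho_k=\big(a^2\|Z_{k-1}\|^2+\alpha b^2\|U_k\|^2\big)^{1/2},\qquad R_k=a\,\mathbb E[h_{k-1}Z_{k-1}]+\alpha b\,\mathbb E[f_kU_k], \tag{5}$$

with the conventions $\|Z_{-1}\|=\sigma$ and $\mathbb E[h_{-1}Z_{-1}]=0$. The program is

$$\boxed{\begin{aligned}J_\star=\inf_{Z,\,U,\,(\tau_k)}\ &\mathbb E\,q(Z)+\alpha\,\mathbb E\,r(U)\\ \text{subject to }\ &\rho_k\le\tau_k,\quad \|\tau_kg_k-Z_k\|\le R_k\quad(k\ge0).\end{aligned}} \tag{6}$$

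The $\tau_k$ are real numbers, and the program is convex. Let $J_K$ be its value when only the constraints with $k<K$ are imposed.

### D. The Finite-Lag Problem and a Riccati-Like Recursion

Take a regular cost $p$, numbers $c_k>0$ and independent centered Gaussians $\xi_k$, for $k<K$. Starting from $p_0=p$, define

$$\big(p_{k+1}+\tfrac{c_k}2s^2\big)^*(\eta)=\mathbb E\,\big(p_k+\tfrac{c_k}2s^2\big)^*(\eta+\xi_k). \tag{7}$$

Conjugation inverts bounds on the slope of the derivative, and averaging preserves such bounds. So every $p_k$ is even, and $p_k'$ obeys the same slope bounds as $p'$.

Starting from $S_K=0$, define $S_{K-1},\dots,S_0$ by

$$p_k'(S_k)+c_kS_k=p_{k+1}'(S_{k+1})+c_kS_{k+1}+\xi_k. \tag{8}$$

We call $X=S_0$ the *output* for the data $(p,c_k,\xi_k)$. Its increments $X_k=S_k-S_{k+1}$ have three properties.

- They are Lipschitz functions of $\xi_k,\dots,\xi_{K-1}$.
- The average of $X_k$ over $\xi_k$ is zero for all values of the other arguments. This follows by differentiating (7).
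- The identity $p'(X)=\sum_k(\xi_k-c_kX_k)$ holds pointwise. This follows by summing (8) and using $p_K'(0)=0$.

**Lemma 2.** *For regular costs and finite $K$, the truncated program has a unique optimal pair $(Z,U)$. There are positive numbers $\tau_k,\beta_k,\chi_k,\mu_k$, $k<K$, with the following properties. Put $\beta_K=\mu_K=0$ and*

$$G_k=\tau_kg_k,\quad H_k=a\beta_{k+1}h_k,\quad F_k=b\beta_kf_k,\quad \Lambda_k=(G_k-Z_k)/\chi_k.$$

*Then $Z$ is the output for $(q,\ \chi_k^{-1}+a^2\mu_{k+1},\ G_k/\chi_k+H_k)$, and $U$ is the output for $(r,\ b^2\mu_k,\ F_k)$. In particular,*

$$q'(Z)=\sum_{k<K}(\Lambda_k+H_k-a^2\mu_{k+1}Z_k),\qquad r'(U)=\sum_{k<K}(F_k-b^2\mu_kU_k). \tag{9}$$

*Moreover,*

$$\rho_k=\tau_k,\quad\|\Lambda_k\|=\beta_k,\quad \mathbb E\frac{\partial\Lambda_k}{\partial G_k}=\mu_k,\quad a^2\,\mathbb E\frac{\partial Z_{k-1}}{\partial H_{k-1}}+\alpha b^2\,\mathbb E\frac{\partial U_k}{\partial F_k}=\chi_k, \tag{10}$$

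*where the derivative of $Z_{-1}$ is zero.*

### E. Derivation of the Controller

For $t\in\mathbb Z$, $0\le k<K$ and iterations $j\ge0$, the controller keeps *fields* $G^j_{t,k},H^j_{t,k}\in\mathbb R^n$ and $F^j_{t,k}\in\mathbb R^m$. For $j=0$ these are independent private random vectors, with i.i.d. entries distributed as $G_k,H_k,F_k$. Always $H^j_{t,K-1}=0$.

Lemma 2 expresses $Z_k,\Lambda_k,U_k$ as Lipschitz functions of $(G_l,H_l,F_l)_{l\ge k}$. Apply these functions entrywise to $(G^j_{t,l},H^j_{t,l},F^j_{t,l})_{l\ge k}$, and call the results $z^j_{t,k},\lambda^j_{t,k},u^j_{t,k}$. Set $z^j_{t,-1}=w_t$, and let vectors with superscript $-1$ be zero. The update is

$$\begin{aligned}G^{j+1}_{t,k}&=Az^j_{t-1,k-1}+Bu^j_{t,k}+\chi_k\lambda^{j-1}_{t,k},\\ H^{j+1}_{t-1,k-1}&=-A^\top\lambda^j_{t,k}+a^2\mu_kz^{j-1}_{t-1,k-1}\qquad(k\ge1),\\ F^{j+1}_{t,k}&=-B^\top\lambda^j_{t,k}+b^2\mu_ku^{j-1}_{t,k}.\end{aligned} \tag{11}$$

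Call $(t,k)$ the *label* of a vector and $t-k$ its *date*. No vector depends on one of later date. The noise $w_{t-1}=x_t-z_{t-1}$ has date $t$, so the iteration is causal. At time $t$ the controller computes the vectors of date $t$, which takes at most $4Kj$ matrix–vector products for $j$ iterations. The finitely many noise vectors needed from negative times are simulated.

After $j$ iterations, the *plan* is

$$\bar z_t=\sum_{k=0}^{K-1}z^j_{t,k},\qquad \bar u_t=\sum_{k=0}^{K-1}u^j_{t,k},\qquad\bar\lambda_t=\sum_{k=0}^{K-1}\lambda^j_{t,k}.$$

It satisfies the dynamics only approximately, so we add a linear correction.

**Lemma 3.** *There are $C$ and $\theta<1$ such that, w.h.p., the LQR problem for $(A,B)$ with identity weights has value matrix $P\preceq CI$, and its gain $L$ satisfies $\|L\|\le C$ and $\|(A-BL)^k\|\le C\theta^k$ for all $k$. If $a<1$, the last bound also holds with $L=0$.*

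The controller $\pi_{K,j}$ is

$$u_0=\bar u_0,\qquad u_t=\bar u_t-L(z_{t-1}-\bar z_{t-1})\quad(t\ge1). \tag{12}$$

### F. The Infinite Horizon Problem

**Theorem 1 (Optimal Cost and Controller Synthesis).** *Under Assumptions 1–3, $J_\star$ is finite and*

$$\mathcal J_n^\star\to J_\star\quad\text{in probability.}$$

*If the costs are regular, then for every $\delta>0$ there are $K$ and $j$, independent of $n$, such that w.h.p. the controller (12) satisfies*

$$\sup_t\mathbb E_w\|x_t\|^2<\infty,\qquad \mathcal J_n(\pi_{K,j})\le J_\star+\delta.$$

*For other costs, the same holds for the controller designed from the smoothed costs, with $\epsilon$ sufficiently small.*

**Theorem 2 (Distribution of the Coordinates).** *Let Assumptions 1–3 hold, with $q$ and $r$ strongly convex. Then (6) has a unique optimal pair $(Z,U)$. Any controllers $\pi_n$ with $\mathcal J_n(\pi_n)\to J_\star$ in probability satisfy, in probability,*

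$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_w\Big[W_2^2\big(\mathrm{emp}(z_t),\mathrm{law}\,Z\big)+W_2^2\big(\mathrm{emp}(u_t),\mathrm{law}\,U\big)\Big]\to0.$$

The proofs are in the Appendix.

### G. Discussion on the Controller Synthesis

Lemma 2 shows what becomes of the quadratic cost-to-go of [1]. By (9), $Z$ minimizes

$$\mathbb E\,q(Z)+\sum_k\frac{\|Z_k-G_k\|^2}{2\chi_k}+\sum_k\mathbb E\Big[\frac{a^2\mu_{k+1}}2Z_k^2-H_kZ_k\Big].$$

The middle term is the price of moving the coordinate. The last term acts as its cost-to-go, and it is quadratic with a Gaussian linear part for every regular $q$ and $r$. Thus no matching condition such as (2) is needed. For fixed $q$ and $r$, the noise law enters the limiting cost and the controller's constants only through $\sigma^2$.

Two special cases give a check on (6). With $U=0$ and $a<1$, the smallest feasible state is $Z=\sigma\sum_ka^{k+1}g_k$, which has the open-loop variance. With $Z=0$, the first constraint requires $\alpha>1$ and $\alpha\|U_0\|^2\ge a^2\sigma^2/(b^2(\alpha-1))$. This is the energy per state of the least-norm deadbeat input.

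## IV. Estimated State Feedback

Suppose now that $u_t$ may depend only on $y_0,\dots,y_t$, where $y_t=Dx_t+v_t$. The matrix $D\in\mathbb R^{n'\times n}$ has i.i.d. $N(0,1/n)$ entries, with $n'/n\to\alpha'\in(0,\infty)$. The noises $w_t\sim N(0,\sigma^2I)$ and $v_t\sim N(0,\sigma_v^2I)$ are white, with $\sigma_v>0$. All matrices and noises are independent.

The steady-state Kalman covariances satisfy

$$P^-=AP^+A^\top+\sigma^2I,\qquad P^+=\big((P^-)^{-1}+D^\top D/\sigma_v^2\big)^{-1}.$$

We start in steady state, with $x_0\sim N(0,P^-)$.

**Theorem 3.** *In this setting, let Assumptions 1 and 3 hold. The quantities $\frac1n\mathrm{tr}(AP^+A^\top)$ and $\frac1n\mathrm{tr}(P^--P^+)$ converge in probability to constants $s_e^2$ and $\hat\sigma^2>0$. The optimal output-feedback cost converges in probability to the value of (6) with $\sigma$ replaced by $\hat\sigma$ and $q$ replaced by*

$$\hat q(s)=\mathbb E\,q(s+s_eg),\qquad g\sim N(0,1).$$

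*This value is approached, w.h.p. and within any fixed tolerance, by the controllers of Theorem 1 for $(\hat q,r,\hat\sigma)$ applied to the Kalman estimate.*

## V. Applications

Each of the three penalties studied in [1] can now be paired with an independently chosen second cost.

### A. Bang-Bang and Exponential Controllers

**Corollary 1.** *Let Assumptions 1 and 2 hold with $a<1$, and let $q$ be as in Assumption 3. Let $r:\mathbb R\to[0,\infty]$ be even, convex and lower semicontinuous, with $r(0)<\infty$ and $r(s)\ge cs^2-C$. Then $\mathcal J_n^\star\to J_\star$ in probability. The limit is approached by simulating the controller designed for $r^\epsilon$ and passing its inputs through $\mathrm{prox}_{\epsilon r}$.*

This covers the cost $u^2$ with the hard constraint $|u|\le u_{\max}$, which is then satisfied at every time. It also covers $r(u)=e^{|u|}-|u|-1$.

### B. Elastic-Net Costs

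The scalar simulations of [1] show that the cost $|s|+\epsilon s^2$ promotes sparsity. In high dimensions this is forced on every asymptotically optimal controller.

**Corollary 2.** *In the setting of Theorem 2, if $q$ is not differentiable at zero, then $\mathbb P(Z=0)>0$. If $r$ is not differentiable at zero, then $\mathbb P(U=0)>0$.*

By Theorem 2, every such controller keeps, on average, a fraction at least $\mathbb P(Z=0)-o(1)$ of the entries of $z_t$ in any fixed neighborhood of zero. The same holds for $u_t$ with $\mathbb P(U=0)$.

## VI. Conclusion

For large Gaussian plants, infinite-horizon control with independently chosen separable convex costs reduces to the scalar program (6). The program gives the optimal cost, a stabilizing near-optimal controller and, for strongly convex costs, the distribution of the coordinates. The results are asymptotic. We prove no rate in $n$ and no bound on the number of lags $K$, and we do not analyze the numerical solution of (6). Structured plants and non-separable costs remain open.

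## Appendix

### A. Proof Idea

Lemma 2 chooses the constants so that the fields in (11) stay Gaussian with fixed variances. A Lyapunov function then shows that successive iterates approach each other. Hence the plan nearly satisfies the optimality conditions of Problem 1, with costate $\bar\lambda_t$. Convexity turns this into a lower bound for every controller, and Lemma 3 turns the plan into a true trajectory.

### B. Proof of Lemma 2

To *average out* some of the Gaussians means to integrate $Z$ and $U$ over them. This operation commutes with taking increments and contracts $L^2$ norms. It preserves correlations with the remaining Gaussians, and by Jensen's inequality it does not increase the objective.

Feasibility gives $0\le\tau_k\le\|Z_k\|+R_k$, so the feasible pairs $(Z,U)$ form a closed convex set. The choice $U_k=f_k$ and $Z_k=\tau_kg_k$ for $k<K$, with $\tau_k>\rho_k$ chosen successively, is strictly feasible. Hence a unique optimal pair exists. There are also multipliers $\beta_k,\nu_k\ge0$, satisfying complementary slackness, for which the optimum minimizes

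$$\mathcal L=\mathbb Eq(Z)+\alpha\mathbb Er(U)+\sum_{k<K}\Big[\beta_k\big(\|\tau_kg_k-Z_k\|-R_k\big)+\nu_k(\rho_k-\tau_k)\Big]. \tag{13}$$

By strict convexity, all minimizers of $\mathcal L$ have the same $(Z,U)$.

We rule out degeneracy by induction on $k$. Suppose $\rho_k>0$, as is true for $k=0$.

*(i) $\beta_k>0$.* Otherwise averaging out $g_k,h_{k-1},f_k$ does not increase $\mathcal L$, so $(Z,U)$ does not depend on them. Then $R_k=0$ while $\|\tau_kg_k-Z_k\|\ge\tau_k>0$. This is infeasible.

*(ii) $R_k>0$.* Averaging out $h_{k-1}$ shows that $\mathbb E[h_{k-1}Z_{k-1}]\ge0$. If $\mathbb E[f_kU_k]\le0$, averaging out $f_k$ does not increase $\mathcal L$, so $U$ is independent of $f_k$. Adding $\epsilon f_k$ to $U$ then changes $\mathcal L$ by $-\alpha b\beta_k\epsilon+O(\epsilon^2)$, a contradiction. Thus $\|\tau_kg_k-Z_k\|=R_k>0$.

*(iii) $\nu_k>0$.* Otherwise averaging out $g_k$ and setting $\tau_k=0$ does not increase $\mathcal L$, so $Z$ is independent of $g_k$. Then $\|\tau_kg_k-Z_k\|^2=\tau_k^2+\|Z_k\|^2$, and setting $\tau_k=0$ strictly lowers $\mathcal L$, a contradiction. Thus $\tau_k=\rho_k$.

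*(iv) $Z_k\ne0$, and hence $\rho_{k+1}>0$.* Suppose $Z_k=0$. Average out $g_k$ and all Gaussians of index above $k$, and set $\tau_l=0$ for $l>k$. The result is feasible and no more costly, so $(Z,U)$ is independent of those Gaussians. Now add $\epsilon\sum_{l=k}^{K-1}a^{l-k}g_l$ to $Z$, and set $\tau_l=\epsilon a^{l-k}$ for $l>k$. In (13), the terms with $l>k$ stay zero and those with $l<k$ are unchanged. The term $l=k$ falls by $\beta_k\epsilon$, while the objective changes by $O(\epsilon^2)$. This is a contradiction.

So $\mathcal L$ is differentiable at the optimum. Put $\chi_k=R_k/\beta_k$ and $\mu_k=\nu_k/\tau_k$. Then $\|\Lambda_k\|=\beta_k$, and stationarity in $\tau_k$ reads $\mathbb E[g_k\Lambda_k]=\mu_k\tau_k$. Stein's identity, applied to this equation and to $R_k=\chi_k\beta_k$, gives the last two equations in (10).

Stationarity in $Z$, and in $U$, takes the form

$$p'(X)-\mathbb Ep'(X)=\sum_{k<K}(\xi_k-c_kX_k),$$

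with the data stated in the lemma. This equation characterizes the minimizer, over centered $X$, of the strictly convex functional $\mathbb Ep(X)+\sum_k(\frac{c_k}2\|X_k\|^2-\mathbb E[\xi_kX])$. The output of (7)–(8) satisfies it, and therefore equals that minimizer. ∎

### C. Proof of Lemma 3

W.h.p. $\|A\|+\|B\|\le C$. We first show that w.h.p.

$$\|(A^\top-sI)v\|+\|B^\top v\|\ge c\|v\|\qquad\text{for all }s\in\mathbb C,\ v\in\mathbb C^n. \tag{14}$$

We use the following fact from the proof of the circular law [13, Section 4]. For fixed $s$ and $\delta>0$, there is $\eta>0$ such that w.h.p. at most $\delta n$ singular values of $A^\top-sI$ are below $\eta$.

Take $\delta=\alpha/8$, and let $V$ be the span of the corresponding right singular vectors. Their real and imaginary parts span a real space of dimension at most $\alpha n/4$, independent of $B$. The standard bound on the least singular value of a Gaussian matrix gives $\|B^\top v\|\ge\frac14b\sqrt\alpha\|v\|$ on $V$, w.h.p. For $v=v_1+v_2\in V\oplus V^\perp$,

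$$\|(A^\top-sI)v\|\ge\eta\|v_2\|,\qquad\|B^\top v\|\ge\tfrac14b\sqrt\alpha\|v_1\|-C\|v_2\|.$$

This proves (14) at $s$, and hence on a neighborhood of $s$ independent of $n$. Finitely many such neighborhoods cover $|s|\le C+1$, and (14) is immediate outside this disc.

Next we pass from (14) to uniform controllability, as in the Hilbert-space Hautus test [14]. We claim that there are $N$ and $c'>0$, depending only on $c$ and $C$, with

$$\sum_{k<N}\|B^\top (A^\top)^kv\|^2\ge c'\|v\|^2\quad\text{for all }v.$$

Otherwise there are pairs $(A_i,B_i)$ satisfying the norm bound and (14), and unit vectors $v_i$, with $B_i^\top(A_i^\top)^kv_i\to0$ for every $k$. Consider the Banach space of bounded sequences of complex vectors modulo null sequences, normed by the limit superior. The sequences $(A_i^\top)$ and $(B_i^\top)$ induce bounded operators $\mathbf A$ and $\mathbf B$ that satisfy (14). The subspace $\bigcap_k\ker(\mathbf B\mathbf A^k)$ is closed, nonzero and $\mathbf A$-invariant. The restriction of $\mathbf A$ to it has an approximate eigenvalue, and $\mathbf B$ vanishes on it. This contradicts (14).

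Thus every state $x$ can be steered to zero in $N$ steps at quadratic cost at most $C\|x\|^2$, so $I\preceq P\preceq CI$. The identity $P=I+L^\top L+(A-BL)^\top P(A-BL)$ gives the two remaining bounds.

For $a<1$, use $\limsup_n\|A^k\|\le(k+1)a^k$ [15], with $k$ such that the right side is below one. ∎

### D. Analysis of the Iteration

Fix regular costs and a finite $K$. Each vector in (11) comes from a finite computation. Suppose first that the noise is bounded. Its entries are then bounded functions of Gaussians, and Lemma 1 applies with $\kappa_A=\kappa_{A^\top}=a^2$, $\kappa_B=\alpha b^2$ and $\kappa_{B^\top}=b^2$. In Lemmas 4 and 5, each symbol denotes the scalar variable attached to the vector.

**Lemma 4.** *The fields $G^j_{t,k},H^j_{t,k},F^j_{t,k}$ are centered and jointly Gaussian, with the variances of $G_k,H_k,F_k$. The three families are independent of each other and of the noise. Fields with different labels are independent.*

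*Proof.* We use induction on $j$, adding to the claim that for $j\ge1$

$$G^j_{t,k}=\widehat{Az^{j-1}_{t-1,k-1}}+\widehat{Bu^{j-1}_{t,k}},\qquad H^j_{t-1,k-1}=-\widehat{A^\top\lambda^{j-1}_{t,k}},\qquad F^j_{t,k}=-\widehat{B^\top\lambda^{j-1}_{t,k}}. \tag{15}$$

The case $j=0$ holds by construction. Assume the claim up to $j$. By Section III-D, each of $z^i_{t,k},u^i_{t,k},\lambda^i_{t,k}$, for $i\le j$ and $k\ge0$, has conditional mean zero given the noise and all fields with other labels. This has two consequences.

First, variables with different labels are orthogonal, because the one with the earlier or equal date does not involve the label of the other.

Second, by Stein's identity, expected derivatives with respect to fields with other labels vanish. By (10), the sums in (3) for $Az^j_{t-1,k-1}+Bu^j_{t,k}$, for $A^\top\lambda^j_{t,k}$ and for $B^\top\lambda^j_{t,k}$ are therefore

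$$-\chi_k\lambda^{j-1}_{t,k},\qquad a^2\mu_kz^{j-1}_{t-1,k-1},\qquad b^2\mu_ku^{j-1}_{t,k}.$$

They cancel the last terms of (11), which proves (15) for $j+1$. The covariance rule of Lemma 1 now gives the independence statements, by orthogonality. It gives the variances because $\rho_k=\tau_k$ and $\|\Lambda_k\|=\beta_k$. ∎

Let $\Delta^j$ denote iterate $j$ minus iterate $j-1$. By stationarity we drop the index $t$.

**Lemma 5.** *The norms of $\Delta^jG_k,\Delta^jH_k,\Delta^jF_k,\Delta^jz_k,\Delta^ju_k,\Delta^j\lambda_k$ tend to zero geometrically in $j$.*

*Proof.* For $j\ge2$, (15) gives

$$\begin{gathered}\|\Delta^jG_k\|^2=a^2\|\Delta^{j-1}z_{k-1}\|^2+\alpha b^2\|\Delta^{j-1}u_k\|^2,\\ \|\Delta^jH_{k-1}\|=a\|\Delta^{j-1}\lambda_k\|,\qquad\|\Delta^jF_k\|=b\|\Delta^{j-1}\lambda_k\|.\end{gathered} \tag{16}$$

Here $\Delta^jz_{-1}=0$, and terms with $H_{-1}$ are omitted. Stein's identity and (10) give

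$$\mathbb E[\Delta^j\lambda_k\Delta^jG_k]=\mu_k\|\Delta^jG_k\|^2,$$

$$\mathbb E[\Delta^jH_{k-1}\Delta^jz_{k-1}]+\alpha\,\mathbb E[\Delta^jF_k\Delta^ju_k]=\chi_k\|\Delta^{j-1}\lambda_k\|^2.$$

Write $z=\sum_{k\ge0}z_k$ and $u=\sum_ku_k$. Define $d_j=\|\Delta^jz\|^2+\alpha\|\Delta^ju\|^2$ and

$$V_j=\sum_{k<K}\Big[\chi_k\|\Delta^j\lambda_k\|^2+\mu_k\big(a^2\|\Delta^jz_{k-1}\|^2+\alpha b^2\|\Delta^ju_k\|^2\big)\Big].$$

Take differences in (9), and multiply by $\Delta^jz$ and $\alpha\Delta^ju$ respectively. Terms with different labels are orthogonal. In the product with $\Delta^j\lambda_k$, substitute $\Delta^jz_k=\Delta^jG_k-\chi_k\Delta^j\lambda_k$. The identities above then give

$$V_{j-1}-V_j=\mathbb E[\Delta^jq'(z)\,\Delta^jz]+\alpha\,\mathbb E[\Delta^jr'(u)\,\Delta^ju]\ge\gamma d_j. \tag{17}$$

Since $\chi_k\Delta^j\lambda_k=\Delta^jG_k-\Delta^jz_k$, (16) also gives $V_j\le C_K(d_j+d_{j-1})$. Hence $\gamma V_j\le C_K(V_{j-2}-V_j)$ for $j\ge3$, and $V_j$ decays geometrically. Equations (16) and (17) bound the remaining norms. ∎

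**Passing to finite $n$.** We need the convergence in Lemma 1 only for inner products, average costs and $W_2^2$ distances. When $\|A\|+\|B\|\le C$, every vector is a Lipschitz function of the noise and the private vectors, with a constant independent of $n$.

This removes the boundedness assumption. Approximate the noise in $L^2$ by bounded centered noise of the same variance; the limiting law of the fields is unchanged. It also shows that the quantities above are uniformly integrable on that event. Their $\mathbb E_w$-expectations therefore converge in probability.

For random vectors, put $\langle v,v'\rangle=\frac1n\mathbb E_w[v^\top v']$ and $|v|^2=\langle v,v\rangle$. A function of $(A,B)$ is *negligible* if, for each $\delta>0$ and each sufficiently large $j$, it is w.h.p. at most $\delta$ in absolute value. Write $v\approx v'$ if $|v-v'|$ is negligible. Let $\mathbb E_t$ condition on $(A,B)$ and on all vectors of date at most $t$. Define

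$$\begin{aligned}e_t&=A(\bar z_{t-1}+w_{t-1})+B\bar u_t-\bar z_t,\\ \varepsilon_t&=q'(\bar z_t)-\bar\lambda_t+A^\top\mathbb E_t\bar\lambda_{t+1},\\ \varepsilon'_t&=r'(\bar u_t)+B^\top\bar\lambda_t.\end{aligned} \tag{18}$$

Given $(A,B)$, these processes and the plan are stationary.

**Lemma 6.** *We have $e_t\approx Az^j_{t-1,K-1}$ and $\varepsilon_t,\varepsilon'_t\approx0$. The numbers $\langle\bar\lambda_t,e_t\rangle$ and $\mathbb E_w\ell(\bar z_t,\bar u_t)-J_K$ are negligible.*

*Proof.* The last claim follows from Lemma 4. By (11),

$$Az^j_{t-1,k-1}+Bu^j_{t,k}-z^j_{t,k}=\Delta^{j+1}G_{t,k}+\chi_k\Delta^j\lambda_{t,k}\approx0.$$

Summing over $k$ gives the first claim. In the same way, (9), (11) and Lemma 5 give $\varepsilon'_t\approx0$ and

$$A^\top(\bar\lambda_{t+1}-\lambda^j_{t+1,0})\approx-\sum_{k=0}^{K-2}\big(H^j_{t,k}-a^2\mu_{k+1}z^j_{t,k}\big)=\bar\lambda_t-q'(\bar z_t). \tag{19}$$

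The left side involves only dates up to $t$. To obtain $\varepsilon_t\approx0$, it remains to show that $|\mathbb E_t\lambda^j_{t+1,0}|\to0$.

Resample $w_t$ and the private vectors of date $t+1$, and recompute all vectors of that date. This produces a conditionally independent copy $\tilde\lambda$ of $\lambda^j_{t+1,0}$, so

$$|\mathbb E_t\lambda^j_{t+1,0}|^2=\langle\lambda^j_{t+1,0},\tilde\lambda\rangle.$$

Give the recomputed vectors new labels of date $t+1$. Each variable still involves only its own label and labels of earlier date. So the proof of Lemma 4 applies to the combined computation, and the inner product tends to zero.

Finally, $z^j_{t-1,K-1}$ has date at most $t-1$. Hence $\langle\bar\lambda_t,e_t\rangle$ differs negligibly from $\langle A^\top\mathbb E_{t-1}\bar\lambda_t,z^j_{t-1,K-1}\rangle$. By (19), the first factor may be replaced by a sum of vectors with labels $(t-1,k)$, $k\le K-2$. In the limit these are orthogonal to the second factor. ∎

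### E. Proofs of Theorems 1 and 2

Assume first that the costs are regular.

**Lower bound.** Run any controller $\pi$ on the same noise as the plan, with independent private randomness. We may assume that its trajectory has finite second moments, since otherwise its cost is infinite. Put $\zeta_t=z_t-\bar z_t$ and $\upsilon_t=u_t-\bar u_t$. For $t\ge1$,

$$\zeta_t=A\zeta_{t-1}+B\upsilon_t+e_t. \tag{20}$$

Strong convexity gives

$$\mathbb E_w\ell(z_t,u_t)\ge\mathbb E_w\ell(\bar z_t,\bar u_t)+\langle q'(\bar z_t),\zeta_t\rangle+\langle r'(\bar u_t),\upsilon_t\rangle+\tfrac\gamma2\big(|\zeta_t|^2+|\upsilon_t|^2\big).$$

Causality of $\pi$ implies $\langle\mathbb E_t\bar\lambda_{t+1},A\zeta_t\rangle=\langle\bar\lambda_{t+1},A\zeta_t\rangle$. By (18) and (20), the two linear terms therefore sum to

$$\langle\bar\lambda_t,e_t\rangle+\langle\bar\lambda_t,A\zeta_{t-1}\rangle-\langle\bar\lambda_{t+1},A\zeta_t\rangle+\langle\varepsilon_t,\zeta_t\rangle+\langle\varepsilon'_t,\upsilon_t\rangle.$$

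Sum over $1\le t\le T$. The second and third terms telescope, and their total is at least $-\frac\gamma8|\zeta_T|^2$ minus a number independent of $T$. At each $t$, the last two terms are together at least

$$-\tfrac\gamma8\big(|\zeta_t|^2+|\upsilon_t|^2\big)-\tfrac2\gamma\big(|\varepsilon_t|^2+|\varepsilon_t'|^2\big).$$

Dividing by $T$ and using Lemma 6, we obtain

$$\mathcal J_n(\pi)\ge J_K-\eta_{n,j}+\frac\gamma4\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(|\zeta_t|^2+|\upsilon_t|^2\big), \tag{21}$$

where $\eta_{n,j}$ is negligible and does not depend on $\pi$.

**The limit $K\to\infty$.** By Lemma 3, the feedback $u=-Lx$ has cost at most $C$ w.h.p. So (21) gives $J_K\le C$ for all $K$, and the optimal pairs $(Z^K,U^K)$ are bounded in $L^2$.

Each constraint defines a weakly closed set of pairs, and the objective is weakly lower semicontinuous. Any weak limit point $(Z,U)$ is thus feasible for (6), with cost at most $\lim_KJ_K$. Since $J_K\le J_\star$, this pair is optimal and $J_K\uparrow J_\star<\infty$. By (21), $\mathcal J^\star_n\ge J_\star-\delta$ w.h.p. for every $\delta>0$.

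The pair $(Z,U)$ is feasible for each truncated program, so strong convexity gives

$$\tfrac\gamma2\big(\|Z-Z^K\|^2+\alpha\|U-U^K\|^2\big)\le J_\star-J_K. \tag{22}$$

In particular $\|Z^K_{K-1}\|\le\|Z_{K-1}\|+\|Z-Z^K\|\to0$.

**Upper bound.** Under (12), equation (20) becomes $\zeta_t=(A-BL)\zeta_{t-1}+e_t$. Lemma 3 gives bounded second moments and $\limsup_t(|\zeta_t|+|\upsilon_t|)\le C|e_1|$. Since $q'$ and $r'$ are Lipschitz and vanish at zero,

$$\mathcal J_n(\pi_{K,j})\le\mathbb E_w\ell(\bar z_1,\bar u_1)+C|e_1|\big(|\bar z_1|+|\bar u_1|+|e_1|\big).$$

By Lemmas 4 and 6, the right side is at most $J_K+C\|Z^K_{K-1}\|$ plus a negligible term, with $C$ independent of $K$. Choosing $K$ and then $j$ large proves Theorem 1 for regular costs.

**General costs.** Under Assumption 3, subgradients grow at most linearly. Hence

$$|q^\epsilon(s)+\epsilon s^2-q(s)|\le C\epsilon(1+s^2)\le C'\epsilon(1+q(s)),$$

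and likewise for $r$. Smoothing therefore changes $1+\mathcal J_n(\pi)$ by a factor $1+O(\epsilon)$, uniformly in $\pi$ and $n$. The same holds for one plus the objective of (6). Letting $\epsilon\to0$ completes the proof of Theorem 1.

**Theorem 2.** Existence and uniqueness follow from strong convexity on a nonempty closed convex set. For small $\epsilon$, the smoothed costs have a strong convexity modulus bounded away from zero. Their optimal pair is $O(\epsilon)$-optimal for the original program, and so lies within $O(\sqrt\epsilon)$ of $(Z,U)$ in $L^2$.

W.h.p. the controllers $\pi_n$ are $O(\epsilon)$-optimal for the smoothed costs. Apply (21) to those costs, with $K$ and then $j$ large. It shows that the time-averaged squared distance from the trajectory to the plan is $O(\epsilon)$. By Lemma 4, the empirical laws of the plan converge in $\mathbb E_wW_2^2$ to the laws of $Z^K$ and $U^K$. By (22), these are within $O(\sqrt\epsilon)$ of the smoothed optimum. The triangle inequality and $\epsilon\to0$ finish the proof. ∎

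### F. Proof of Theorem 3

**Polynomial approximation.** Let $\mathcal P$ be the set of matrix polynomials built from $I$ and $D^\top D$ by linear combinations, products and the map $X\mapsto AXA^\top$. Call a matrix *approximable* if, for each $\epsilon>0$, it is w.h.p. within $\epsilon$ in operator norm of a fixed member of $\mathcal P$.

Lemma 3 for $(A^\top,D^\top)$ gives $\sigma^2I\preceq P^-\preceq CI$ w.h.p. Let $P_N^-$ be the Riccati iterates started at $\sigma^2I$. They are the value matrices of the dual $N$-step LQR problem. Its optimal trajectory from a unit vector visits a state of squared norm $O(1/N)$. Switching there to the infinite-horizon feedback shows that $\|P^--P_N^-\|=O(1/N)$.

All matrices inverted in the iteration have spectra in a fixed compact subset of $(0,\infty)$. By the Weierstrass theorem, $P^-$, $P^+$ and $\Sigma=(P^--P^+)^{1/2}$ are therefore approximable. Applying Lemma 1 to $\omega^\top X\omega/n$, with $X\in\mathcal P$ and $\omega$ standard Gaussian, shows that the two normalized traces converge. We have $\hat\sigma>0$ because

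$$P^--P^+=P^-D^\top(\sigma_v^2I+DP^-D^\top)^{-1}DP^-$$

has trace at least $c\,\mathrm{tr}(DD^\top)$.

**Reduction to state feedback.** The following facts are standard [16]. Under any controller, the Kalman estimate obeys $\hat x_{t+1}=A\hat x_t+Bu_t+\hat w_t$. The noise can be written $\hat w_t=\Sigma\omega_t$, with $\omega_t$ white standard Gaussian. Whatever else the innovations contain is independent of this noise and acts as private randomness. Finally, $z_t$ equals $A\hat x_t+Bu_t$ plus a $N(0,AP^+A^\top)$ vector independent of the controller's information.

The matrix $AP^+A^\top$ is bounded w.h.p., and its law is invariant under orthogonal conjugation. Hence

$$\frac1n\sum_i\big((AP^+A^\top)_{ii}-s_e^2\big)^2\to0\quad\text{in probability.}$$

By the linear growth of subgradients and Cauchy–Schwarz, using the state cost $\hat q(A\hat x_t+Bu_t)$ changes $1+\mathcal J_n(\pi)$ by a factor $1+o(1)$, uniformly in $\pi$. The cost $\hat q$ satisfies Assumption 3. The initial state enters Appendix E only through $|\zeta_0|<\infty$. It remains to prove Lemma 4 for the noise $\hat w_t$, which depends on $A$.

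**State evolution with this noise.** By the Lipschitz argument of Appendix D, it suffices to treat $\hat w_t=X\omega_t$, with $X\in\mathcal P$ scaled to give limiting variance $\hat\sigma^2$. Compute $X\omega_t$ one monomial at a time. Give each intermediate vector the *source* $t$. Define its *height* as the number of factors $A$ applied so far minus the number of factors $A^\top$. Heights are never positive, and $\hat w_t$ has height zero.

Induction with (3) shows that each attached variable is a linear combination of initial and hatted Gaussians of its own source and height, and that different source–height pairs are independent. Indeed, the covariance rule separates different pairs, and each term of the sum in (3) has the same pair as the product being formed.

Every product with $A^\top$ has negative height. So $[\hat w_t]$ contains no variable $\widehat{A^\top y}$, and the sum in (3) vanishes for $A\hat w_t$. Also, the intermediate vectors that are multiplied by $A$ have negative height, so they are orthogonal to every $\hat w_t$.

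We can now add to the induction of Lemma 4 the statement that the fields are independent of all Gaussians of the noise computation. It is preserved because $z^j_{t,k},u^j_{t,k},\lambda^j_{t,k}$, for $k\ge0$, are centered functions of the fields, and hence orthogonal to all intermediate vectors. The resampled noise in Lemma 6 is one more source. Lemmas 4–6 and the proof of Theorem 1 therefore apply. ∎

### G. Proofs of the Corollaries

**Corollary 1.** The envelopes $r^\epsilon$ satisfy Assumption 3, with a lower bound uniform in $\epsilon\le1$, and they increase to $r$. The open-loop pair of Section III-G shows that $J_\star<\infty$. By weak compactness and monotone convergence, the values of (6) for $r^\epsilon$ increase to $J_\star$. Theorem 1 then gives the lower bound.

For the upper bound, simulate a near-optimal controller for $r^\epsilon$ on the reconstructed noise, and apply $u_t^+=\mathrm{prox}_{\epsilon r}(u_t)$. We have

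$$r^\epsilon(u)=r(u^+)+(u-u^+)^2/2\epsilon.$$

So the input cost does not rise, and the inputs change by $O(\sqrt\epsilon)$ in time-averaged root mean square. By Lemma 3 with $L=0$, the same holds for the states. The state cost therefore changes by $O(\sqrt\epsilon)$. ∎

**Corollary 2.** Introduce multipliers as in (13) for $k=0,1$ only, and keep the other constraints, which do not involve $Z_0$ or $U_0$. To verify Slater's condition, take $U_k=f_k$, $Z_k=\tau_kg_k$ and $\tau_k>\rho_k$ for $k=0,1$. Continue with a feasible point of (6) for noise level $\tau_1$, with its indices shifted by two. Step (i) of Appendix B gives $\beta_0>0$.

Optimality in $U_0$ gives a $\mathcal G_1$-measurable variable $\eta$ and a number $c\ge0$ with

$$\eta+b\beta_0f_0\in\partial r(U)+cU.$$

Thus $U$ is a nondecreasing, nonconstant function of $\eta+b\beta_0f_0$, and it vanishes when this argument lies in $\partial r(0)$. Since $f_0$ is independent of $\eta$, we get $R_0>0$. We also get $\mathbb P(U=0)>0$ whenever $\partial r(0)$ has nonempty interior.

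If $Z_0=0$, the averaging in step (iv) shows that $Z=0$. Otherwise $\rho_1>0$ and $\|\tau_0g_0-Z_0\|=R_0>0$. Optimality in $Z_0$ then gives $\eta'+\xi\in\partial q(Z)+c'Z$. Here $c'>0$, the variable $\eta'$ is $\mathcal G_1$-measurable, and

$$\xi=\beta_0\tau_0g_0/R_0+a\beta_1h_0$$

is a nondegenerate Gaussian independent of $\mathcal G_1$. Hence $\mathbb P(Z=0)>0$ whenever $\partial q(0)$ has nonempty interior. ∎
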